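\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\up}{\overline{K}}
\newcommand{\lo}{\underline{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Markov Chains with Entrywise Accurate Powers from Polylogarithmic Transition Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain fitted to user data is used to predict where a system will be after many steps. We study how much data a differentially private model needs in order to make these predictions correctly. Suppose that there are $n$ states, that the set of feasible transitions is public, and that each feasible transition has been observed at least $m$ times. We give an event-level $(\epsilon,\delta)$-differentially private mechanism that releases one Markov chain. With probability $1-\beta$, all of its $t$-step transition probabilities for $t\le T$ are within $\alpha$ of those of the empirical chain, provided that $m\ge \mathrm{polylog}(nT/(\alpha\beta\delta))/(\epsilon\alpha^2)$. No mixing, reversibility or irreducibility is assumed. The mechanism is not computationally efficient. We also prove two worst-case lower bounds for constant error, $T=n^3$ and $\delta\le\epsilon\le1/4$. Mechanisms that privatize the rows separately, such as the Dirichlet mechanism, need $m=\Omega(\sqrt n/\epsilon)$. Every mechanism needs $m=\Omega(n/\epsilon)$ if error is measured in total variation instead of entrywise. The upper bound rests on a new perturbation inequality: a relative change of $\sigma$ in one row of any stochastic matrix moves each entry of its $t$-th power by $O(\sigma\log^2(t+1))$, whatever the number of states.
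\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Markov chain models of travel, browsing and household activity are built by counting transitions in records of individual behavior. \citet{benvenuti2026} proposed to publish such a model under differential privacy by applying the Dirichlet mechanism to each row of the empirical transition matrix $P$. They asked how well the private matrix $\tilde P$ reproduces the asymptotic and the transient behavior of $P$. Their measure of transient behavior was a one-step ergodicity coefficient.

The transient behavior itself is the collection of probabilities $P^t(x,y)$ of being in state $y$ at time $t$ after starting from $x$. In this paper we ask for one private model that is accurate for all of these probabilities up to a horizon $T$. There are two obstacles. First, a trajectory can use the same row up to $T$ times, so one record could have an effect that grows with the horizon. Second, there are $n^2T$ probabilities, and one record can affect all of them. Privatizing the rows separately does not avoid the second obstacle, because the errors of different rows accumulate.

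We show that both obstacles cost only polylogarithmic factors. For the first, we prove that a single entry of $P^t$ has sensitivity $O(\log^2(t+1))$ to relative changes in a row. This holds even though the whole distribution $P^t(x,\cdot)$ can have sensitivity of order $n$. For the second, we privately arrange the states in polylogarithmically many layers. If a walk from each state is stopped on reaching an earlier layer, then each row is used by few of these walks in expectation. We learn the stopped walks by private multiplicative weights and combine them so that their errors add.

Our contributions are listed below. The set of feasible transitions is public, $m$ is a lower bound on the count of each of them, and privacy is at the event level.
\begin{itemize}
\item For every finite chain, we bound the effect on $P^t(x,y)$ of a relative perturbation of one row. The bound does not depend on the number of states or on mixing (Theorem~\ref{thm:sens}).
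\item We construct the layering described above by a stable randomized procedure (Theorem~\ref{thm:layers}).
\item We release a private chain with $|\tilde P^t(x,y)-P^t(x,y)|\le\alpha$ for all $x$, $y$ and $t\le T$, with probability $1-\beta$, once $m\ge C\log^{14}(8nT/(\alpha\beta\delta))/(\epsilon\alpha^2)$ (Theorem~\ref{thm:main}). If $P$ has mixed by time $T$, a similar entrywise guarantee holds at all times and for the stationary distribution (Corollary~\ref{cor:all}).
\item For $T=n^3$, constant error and $\delta\le\epsilon\le1/4$, we show that row-by-row mechanisms need $m=\Omega(\sqrt n/\epsilon)$ on a path. We also show that accuracy in total variation needs $m=\Omega(n/\epsilon)$ on a cycle, for every mechanism (Theorem~\ref{thm:lower}).
\end{itemize}
Thus, at horizon $n^3$, treating the rows jointly improves the worst-case dependence on $n$ exponentially. The main theorem concerns the amount of data that is needed. Its mechanism searches over stochastic matrices and is not efficient, and we have not optimized the power of the logarithm.

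\medskip\noindent\textbf{Related Work}
The Dirichlet mechanism is due to \citet{gohari2021}. It was applied to stochastic matrices by \citet{fallin2023} and to transition counts by \citet{benvenuti2026}. \citet{gupta2026} give nearly optimal sample complexities for privately learning the one-step matrix of an ergodic chain in row-wise $\ell_1$ distance. Their bounds involve the least stationary probability and the pseudo-spectral gap. Their item-level mechanism adds independent noise to the counts, and so it treats the rows separately.

Related random walk statistics have been released in graph models, including personalized PageRank \citep{epasto2022} and hitting times of undirected graphs \citep{liu2024}. The setting of a public graph with private weights is due to \citet{sealfon2016}, who released distances on trees with polylogarithmic error by a recursive decomposition. On general graphs, all-pairs distances require polynomial error \citep{chen2023}. We know of no earlier guarantee for exact-time transition probabilities of general chains that is polylogarithmic in both $n$ and $T$.

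Perturbation bounds without condition numbers are known for stationary distributions \citep{ocinneide1993}; see also \citet{thiede2015}. Finite-time bounds usually rely on a rate of ergodicity \citep{mitrophanov2005}. Another approach compares likelihoods of whole trajectories, which tolerates relative errors of order $t^{-1/2}$ \citep{li2021}.

Several of our ingredients have precedents. The learning step is a form of private multiplicative weights \citep{hardt2010,hardt2012}, with queries chosen by the exponential mechanism \citep{mcsherry2007}. Intercepting long paths with randomly sampled vertices is classical \citep{ullman1991}. \citet{schild2018} order vertices by means of hitting probabilities to study electrical flows. Our privacy accounting for the layering is in the spirit of the private set cover analysis of \citet{gupta2010}. The proof of Theorem~\ref{thm:sens} uses the classical independent coupling of renewal processes \citep{lindvall1992} and Feynman's integral formula for $1/(ab)$.

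\medskip\noindent\textbf{Notation}
We write $[r]=\{1,\dots,r\}$, and $\log$ is the natural logarithm. For a distribution $\mu$ and a function $g$ on a finite set, $\ip{\mu}{g}$ is the mean of $g$ under $\mu$. The coefficient of $z^t$ in a power series $f$ is $[z^t]f$. The constants $c$, $C$ and $C_0$, and those implied by $O(\cdot)$, are absolute.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

This section fixes the model and states the four problems that we solve.

\subsection{Markov Chains}

Let $P$ be a stochastic matrix on a set $V$ of $n\ge2$ states. We write $(X_t)_{t\ge0}$ for the chain and $\Prob_x$ for its law when $X_0=x$. For $S\subseteq V$, let $\tau_S=\min\{t\ge0:X_t\in S\}$, with $\min\emptyset=\infty$, and let $\tau_v=\tau_{\{v\}}$. Define
\[
h_S(x,v)=\Prob_x(\tau_v<\tau_S),\qquad W_S(v)=\sum_{x\in V}h_S(x,v).
\]
If one walk is started from every state and each is stopped at $S$, then $W_S(v)$ is the expected number of walks that visit $v\notin S$. It lies in $[1,n]$ and does not increase when $S$ grows. Note that $h_S(x,v)$ does not depend on row $v$ of $P$.

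\begin{definition}[Closeness in a Row]
Stochastic matrices $P$ and $P'$ are \emph{$\sigma$-close in row $u$} if they agree outside row $u$ and $|P'_{uv}-P_{uv}|\le\sigma\min(P_{uv},P'_{uv})$ for all $v$.
\end{definition}

\subsection{Databases and Queries}

A public set $E\subseteq V\times V$ lists the feasible transitions, with at least one leaving each state. A database is $\D=(D_u)_{u\in V}$, where $D_u$ holds the recorded transitions out of $u$. Let $c_{uv}$ be the number of records of $(u,v)\in E$. Given a public integer $m\ge1$, the model of $\D$ is
\begin{equation}\label{eq:model}
P(\D)_{uv}=\frac{\max(c_{uv},m)}{\sum_{w:(u,w)\in E}\max(c_{uw},m)}\quad\text{for }(u,v)\in E,
\end{equation}
with zero entries outside $E$.

\begin{assumption}\label{ass:m}
Every $(u,v)\in E$ has $c_{uv}\ge m$.
\end{assumption}

Under Assumption~\ref{ass:m}, $P(\D)$ is the usual empirical transition matrix. The maximum in \eqref{eq:model} lets us guarantee privacy also for databases that violate the assumption. The bordered simplex condition of \citet{benvenuti2026} gives Assumption~\ref{ass:m} with $E=V\times V$. Here $E$ is arbitrary and the counts have no upper bound, so the chain may be periodic, reducible or arbitrarily slow to mix.

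\subsection{Differential Privacy}

\begin{definition}[Adjacency]
Two databases are \emph{adjacent} if one is obtained from the other by replacing, inserting or deleting one record of one set $D_u$.
\end{definition}

\begin{definition}[Differential Privacy; \citealp{dwork2014}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Prob(\mathcal M(\D)\in A)\le e^{\epsilon}\Prob(\mathcal M(\D')\in A)+\delta$ for all adjacent $\D,\D'$ and all events $A$.
\end{definition}

Between adjacent databases, the numerator and the denominator in \eqref{eq:model} each change by a factor of at most $1+1/m$. Hence $P(\D)$ and $P(\D')$ are $(3/m)$-close in one row.

\begin{definition}[Row-by-Row Mechanism]
A mechanism is \emph{row-by-row} with parameters $(\epsilon,\delta)$ if it post-processes $(\mathcal M_u(D_u))_{u\in V}$, where the $\mathcal M_u$ are independent and each is $(\epsilon,\delta)$-differentially private.
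\end{definition}

These are the mechanisms obtained by parallel composition over rows. The post-processing is arbitrary and may combine all of the rows.

\subsection{Problem Statements}

\begin{problem}\label{prob:sens}
Bound the effect of one record on a $t$-step transition probability, without assumptions on the chain.
\end{problem}
\begin{problem}\label{prob:layers}
Privately choose where to stop the walk from each state, so that every row influences few of the stopped walks.
\end{problem}
\begin{problem}\label{prob:main}
Privately release one chain whose $t$-step transition probabilities are accurate for all pairs of states and all $t\le T$.
\end{problem}
\begin{problem}\label{prob:lower}
Determine whether a comparable amount of data suffices for row-by-row mechanisms, or for accuracy in total variation.
\end{problem}

The proofs of the theorems and the corollary are in Appendix~\ref{ap:proofs}.

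\section{SENSITIVITY OF MULTI-STEP TRANSITION PROBABILITIES}

We begin with Problem~\ref{prob:sens}.

\begin{theorem}[Solution to Problem~\ref{prob:sens}]\label{thm:sens}
Let $P$ and $P'$ be stochastic matrices on any finite set, and suppose that they are $\sigma$-close in row $u$. Then for all states $x,y$ and all $t\ge0$,
\[
|(P')^t(x,y)-P^t(x,y)|\le 3\sigma\,\big(1+\log(t+1)\big)^2\,\Prob_x(\tau_u<\infty).
\]
\end{theorem}

The difficult case is a nearly periodic chain. Consider a cycle of length $n$ with a random delay at one state. Its position remains predictable for about $n^2$ laps. Over that time, a relative change of $\sigma$ in the delay shifts the position by about $\sigma n^2$. For $\sigma\le1/n$, this changes the distribution by about $\sigma n$ in total variation. However, the distribution is by then spread over about $n$ states, so each entry changes by only about $\sigma$. Theorem~\ref{thm:sens} says that this compensation occurs in every chain, up to logarithms.

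\section{A PRIVATE LAYERING OF THE STATE SPACE}

We next solve Problem~\ref{prob:layers}. We divide $V$ into layers $B_1,\dots,B_R$, some of which may be empty, and write $S_r=B_1\cup\dots\cup B_r$. The walk from $x\in B_r$ will be stopped at $S_{r-1}$, so it uses row $u$ with probability $h_{S_{r-1}}(x,u)$. We want the sum of these probabilities over $x$ to be small for every $u$.

A uniformly random layering does not achieve this. In a star, the walks from all leaves pass through the center, so the center must be placed early. Algorithm~\ref{algo:layers} therefore strongly favors the states that are visited by the most walks. It doubles its sampling rate in each round.

\begin{algorithm}[ht]
\caption{Layering the states}\label{algo:layers}
\textbf{Inputs}: $P$, an integer $\ell$\\
\textbf{Outputs}: Disjoint sets $B_1,\dots,B_R$, where $R=9\ell^2$
\begin{enumerate}
\item Set $S_0=\emptyset$.
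\item For $r=1,\dots,R$, put each $v\notin S_{r-1}$ into $B_r$ independently with probability $1-e^{-\lambda_r(v)}$, where
\[
\lambda_r(v)=\frac{2^r}{n}\left(\frac{W_{S_{r-1}}(v)}{n}\right)^{5\ell},
\]
and set $S_r=S_{r-1}\cup B_r$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Solution to Problem~\ref{prob:layers}]\label{thm:layers}
Let $P$ be a stochastic matrix on $n$ states and let $\ell\ge\max(3,\log n)$ be an integer. There is a set $\mathcal G(P)$ of outputs of Algorithm~\ref{algo:layers}, with probability at least $1-e^{-\ell}$ on input $P$, such that every output in $\mathcal G(P)$ has the following properties.
\begin{enumerate}
\item[(i)] $S_R=V$.
\item[(ii)] $\sum_{x\in B_r}h_{S_{r-1}}(x,u)\le280\,\ell$ for all $r\in[R]$ and $u\in V$.
\item[(iii)] If $P'$ is $\sigma$-close to $P$ in one row and $\sigma\le1/(60\ell)$, then the probability of this output on input $P$ is at most $\exp(C_0\ell^4\sigma)$ times its probability on input $P'$.
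\end{enumerate}
\end{theorem}

\section{DIFFERENTIAL PRIVACY FOR MULTI-STEP MODELING}

We now solve Problem~\ref{prob:main}. The mechanism builds public tables $\lo$ and $\up$ that are meant to satisfy $\lo(x,t,y)\le P^t(x,y)\le\up(x,t,y)$. For $x\in B_r$ and $2^j\le t<2^{j+1}$, it uses the identity
\begin{equation}\label{eq:macro}
P^t(x,y)=\E_x\big[P^{t-\zeta}(X_\zeta,y)\big],\qquad \zeta=\min(2^j,\tau_{S_{r-1}}).
\end{equation}
On the right side, either the remaining time is below $2^j$ or the state is in an earlier layer. The recursion therefore has polylogarithmic depth. Moreover, a single distribution, the law of $(X_\zeta,\zeta)$, serves for all $y$ and all $t$ in the block.

One might try to evaluate \eqref{eq:macro} privately with the released tables in place of $P^{t-\zeta}$. The errors in the tables could be periodic, however, and then this query can be highly sensitive. Querying $P^t(x,y)$ directly is also too costly, because it depends on the rows used after $\tau_{S_{r-1}}$. We instead let the walk follow $P$ until $\tau_{S_{r-1}}$ and then continue as \emph{any} Markov chain that is consistent with the tables. Theorem~\ref{thm:sens} applies to each such combined chain, and hence to the supremum over them.

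\begin{definition}[Lifts and Splicing]\label{def:splice}
Let $\mathcal C_r$ be the set of arrays
\[
K(v,t,y)=\Prob\big(Z_t\in\{y\}\times[r]\ \big|\ Z_0=\iota(v)\big),\qquad v,y\in V,\ t\ge0,
\]
where $Z$ is any time-homogeneous Markov chain on $V\times[r]$ and $\iota(v)\in\{v\}\times[r]$. For $S\subseteq V$, the \emph{splice} of $P$ and $K$ at $S$ is
\[
(P\star_SK)(v,t,y)=\Prob_v(X_t=y,\ t<\tau_S)+\E_v\big[K(X_{\tau_S},t-\tau_S,y);\ \tau_S\le t\big].
\]
\end{definition}

The classes $\mathcal C_r$ do not depend on the data. The parameters of the mechanism are
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\Big\lceil\log\frac{8nT}{\alpha\beta\delta}\Big\rceil,\qquad R=9\ell^2,\qquad J=\lfloor\log_2T\rfloor+1,\\
a=\frac{\alpha}{2JR},\qquad N=\Big\lceil\frac{2\ell}{a^2}\Big\rceil,\qquad \eta=\sqrt{\frac{8\ell}{N}},\qquad b=\frac{22\ell}{a}.
\end{gathered}
\end{equation}

\emph{Stage} $(j,r)$ fills in the table entries with $x\in B_r$ and $2^j\le t<2^{j+1}$. The stages are run in lexicographic order. We say that an array \emph{fits} at an entry if its value there lies between $\lo$ and $\up$. Stage $(j,r)$ uses the sets
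\begin{align*}
\mathcal F_{j,r}&=\{K\in\mathcal C_r: K\text{ fits at all }(v,t,y)\text{ with }v\in S_{r-1}\text{ and }t<2^{j+1}\},\\
\Omega_{j,r}&=\{(v,s)\in V\times[2^j]: s=2^j\text{ or }v\in S_{r-1}\}.
\end{align*}
Its queries are indexed by $i=(t,y,\pm)$, where $2^j\le t<2^{j+1}$ and $y\in V$. Each query has a test function on $\Omega_{j,r}$,
\[
g_{(t,y,+)}(v,s)=\up(v,t-s,y),\qquad g_{(t,y,-)}(v,s)=-\lo(v,t-s,y).
\]
These objects involve only entries that were filled in before the stage. For $x\in B_r$, the value of a query is
\begin{equation}\label{eq:query}
q^x_{(t,y,\pm)}=\sup_{K\in\mathcal F_{j,r}}\ \pm\,(P\star_{S_{r-1}}K)(x,t,y),
\end{equation}
which we set to $0$ if $\mathcal F_{j,r}$ is empty.

\begin{algorithm}[ht]
\caption{Private multi-step Markov chain model}\label{algo:main}
\textbf{Inputs}: $\D$, $E$, $m$, and the parameters in \eqref{eq:params}\\
\textbf{Outputs}: A stochastic matrix $\tilde P$ that is positive exactly on $E$
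\begin{enumerate}
\item Run Algorithm~\ref{algo:layers} on $P=P(\D)$. If $S_R\ne V$, return a fixed default matrix.
\item Set $\lo(x,0,y)=\up(x,0,y)$ equal to $1$ if $x=y$ and to $0$ otherwise.
\item For $j=0,\dots,J-1$, for $r=1,\dots,R$, and for each $x\in B_r$:
\begin{enumerate}
\item Let $\mu_1$ be uniform on $\Omega_{j,r}$.
\item For $k=1,\dots,N$, draw a query $i_k$, giving $i$ probability proportional to $\exp\big(b\,(q^x_i-\ip{\mu_k}{g_i})\big)$. Then set $\mu_{k+1}\propto\mu_k\exp(\eta g_{i_k})$.
\item With $\bar\mu=\frac1N\sum_{k=1}^N\mu_k$, set, for all $y$ and $2^j\le t<2^{j+1}$,
\begin{align*}
\up(x,t,y)&=\min\big(1,\ \ip{\bar\mu}{g_{(t,y,+)}}+a\big),\\
\lo(x,t,y)&=\max\big(0,\ -\ip{\bar\mu}{g_{(t,y,-)}}-a\big).
\end{align*}
\end{enumerate}
\item Using only the tables, choose a stochastic matrix $\tilde P$, positive exactly on $E$, whose powers fit at every entry. If there is none, return the default matrix.
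\end{enumerate}
\end{algorithm}

\begin{theorem}[Solution to Problem~\ref{prob:main}]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Fix $n\ge2$, a public set $E$, a horizon $T\ge1$, parameters $\epsilon,\alpha\in(0,1]$ and $\delta,\beta\in(0,1)$, and let $\ell$ be as in \eqref{eq:params}. Suppose that
\[
m\ \ge\ \frac{C\,\ell^{14}}{\epsilon\,\alpha^2}.
\]
Then Algorithm~\ref{algo:main} is $(\epsilon,\delta)$-differentially private on all databases. For every $\D$, with probability at least $1-\beta$,
\begin{equation}\label{eq:acc}
\max_{0\le t\le T}\ \max_{x,y\in V}\ \big|\tilde P^t(x,y)-P(\D)^t(x,y)\big|\le\alpha .
\end{equation}
Under Assumption~\ref{ass:m}, $P(\D)$ is the empirical transition matrix.
\end{theorem}

The suprema in \eqref{eq:query} and the choice in step 4 are nonconvex problems, and we do not have efficient algorithms for them.

If each user contributes at most $L$ records, we can run the mechanism with $(\epsilon/L,\delta/(3L))$. Group privacy \citep{dwork2014} then gives $(\epsilon,\delta)$-privacy for all records of a user together.

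Since $T$ enters only through $\ell$, a very loose public bound on the mixing time is enough to cover all times.

\begin{corollary}\label{cor:all}
Suppose that \eqref{eq:acc} holds and that $P=P(\D)$ has a stationary distribution $\pi$ with $|P^T(x,y)-\pi(y)|\le\alpha$ for all $x,y$. Then $|\tilde P^t(x,y)-P^t(x,y)|\le3\alpha$ for all $x,y$ and all $t\ge0$. Every stationary distribution $\tilde\pi$ of $\tilde P$ satisfies $\|\tilde\pi-\pi\|_\infty\le2\alpha$.
\end{corollary}

\section{LOWER BOUNDS}

Finally, we show that both parts of Problem~\ref{prob:lower} have negative answers.

\begin{theorem}[Solution to Problem~\ref{prob:lower}]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$, all $\epsilon\in(0,1/4]$ and all $\delta\in[0,\epsilon]$.
\begin{enumerate}
\item[(a)] Let $E$ be a two-way path on $n$ states with a loop at each state, let $x$ and $y$ be its ends, and let $m\le c\sqrt n/\epsilon$. Every row-by-row mechanism with parameters $(\epsilon,\delta)$ estimates $P(\D)^{n^3}(x,y)$ with expected error at least $c$ on some database satisfying Assumption~\ref{ass:m}.
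\item[(b)] Let $E$ be a directed cycle on $n$ states with a loop at one state $x$, and let $m\le cn/\epsilon$. There are a time $t\le n^3$ and a set $A\subseteq V$ such that every $(\epsilon,\delta)$-differentially private mechanism estimates $\sum_{y\in A}P(\D)^t(x,y)$ with expected error at least $1/5$ on some database satisfying Assumption~\ref{ass:m}.
\end{enumerate}
\end{theorem}

Both proofs use only replacements of records, among databases that satisfy Assumption~\ref{ass:m}. They therefore also apply to mechanisms that are private only for such pairs. For small constants $\alpha,\beta,\epsilon$ and for $\delta=1/\mathrm{poly}(n)$, Theorem~\ref{thm:main} needs $m=O(\log^{14}n)$ on the path in part (a), whereas row-by-row mechanisms need $m=\Omega(\sqrt n)$. Part (b) shows that the entrywise error in \eqref{eq:acc} cannot be replaced by total variation, or even by the error on one fixed set.

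\section{CONCLUSION}

When the feasible transitions are public, polylogarithmically many observations of each suffice for a private Markov chain whose $t$-step transition probabilities have small constant additive error up to a given horizon. In the worst case, row-by-row privatization needs polynomially many observations, and so does accuracy in total variation. We leave open whether our guarantee can be achieved in polynomial time, whether $\alpha^{-2}$ can be improved to $\alpha^{-1}$, and whether the dependence on $T$ can be removed.

\appendix

\section{Additional Technical Lemmas}

We first state three standard facts.

\begin{lemma}\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(a)] \citep{mcsherry2007} Draw $i$ from a finite set $I$ with probability proportional to $e^{bs_i}$. Then $s_i<\max_{i'}s_{i'}-\gamma$ with probability at most $|I|e^{-b\gamma}$. Changing every score by at most $\Delta$ changes every probability by a factor of at most $e^{2b\Delta}$.
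\item[(b)] \citep[Theorem 2.2]{cesa2006} Let $g_1,\dots,g_N$ be functions on a finite set $\Omega$, each with values in an interval of length $1$. Let $\mu_1$ be uniform and $\mu_{k+1}\propto\mu_ke^{\eta g_k}$. Then every distribution $\mu$ on $\Omega$ satisfies
\[
\sum_{k=1}^N\big(\ip{\mu}{g_k}-\ip{\mu_k}{g_k}\big)\le\frac{\log|\Omega|}{\eta}+\frac{\eta N}{8}.
\]
\item[(c)] \citep{bun2016} Let $\Prob$ and $\Prob'$ be two laws of a finite sequence of discrete draws. Suppose that, for every history, their conditional probabilities for the $k$-th draw differ by a factor of at most $e^{\epsilon_k}$, where $\epsilon_k$ does not depend on the history. Let $\rho=\frac12\sum_k\epsilon_k^2$. Then for all events $A$ and all $\delta'\in(0,1)$,
\[
\Prob(A)\le\exp\big(\rho+2\sqrt{\rho\log(1/\delta')}\big)\,\Prob'(A)+\delta'.
\]
\end{enumerate}
\end{lemma}

The next two lemmas are used to prove Theorem~\ref{thm:sens}. A \emph{jump law} is a probability distribution $F$ on $\{1,2,\dots\}\cup\{\infty\}$. We write $F(z)=\sum_{k<\infty}F_kz^k$. The renewal process with law $F$ makes independent jumps on the integers and ends at its first infinite jump. Started from $0$, it visits $s$ with probability $[z^s](1-F(z))^{-1}$.

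\begin{lemma}[Subadditivity]\label{lem:sub}
Let $\phi$ be a jump law with $\phi_\infty>0$, and let $u_s=[z^s](1-\phi(z))^{-1}$. Put $G=\sum_{s\ge0}u_s^2$ and $d(k)=G-\sum_{s\ge0}u_su_{s+k}$. Then $d(jk)\le\min(j\,d(k),G)$ for all integers $j,k\ge1$.
\end{lemma}

\begin{proof}
Run independent renewal processes from $0$ and from $k$. Let $\chi(k)$ be the probability that they have no site in common. Their expected number of common sites is $\sum_su_su_{s+k}$. Restarting both at the first common site shows that this number also equals $(1-\chi(k))G$. Hence $d(k)=G\chi(k)\le G$.

Now attach an independent jump with law $\phi$ to every integer, and follow these jumps from each starting point. To decide whether the paths from two points meet, repeatedly reveal the jump of the path that is behind. Each revealed jump is new, so the paths from points at distance $k$ fail to meet with probability $\chi(k)$. Paths that meet coincide afterwards, so meeting is an equivalence relation. If the paths from $0$ and $jk$ do not meet, then for some $0\le i<j$ the paths from $ik$ and $(i+1)k$ do not meet. Thus $\chi(jk)\le j\chi(k)$.
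\end{proof}

\begin{lemma}[Two Renewal Sequences]\label{lem:renewal}
Let $F$ and $H$ be jump laws. Let $(f_k)_{1\le k\le\infty}$ be real numbers with $|f_k|\le F_k$ and $\sum_{k\le\infty}f_k=0$, and put $f(z)=\sum_{k<\infty}f_kz^k$. Then for every $t\ge0$, with $L=\log(t+1)$,
\[
\left|[z^t]\frac{f}{(1-F)(1-H)}\right|\le1+eL(2+L).
\]
\end{lemma}

\begin{proof}
The coefficient vanishes for $t=0$, so let $t\ge1$. For $\omega\in(0,1)$, consider the jump law $\Phi=\omega F+(1-\omega)H$ and put $U_\omega=1/(1-\Phi)$. In the open unit disc, $1-F$ and $1-H$ have positive real parts, and direct integration gives
\begin{equation}\label{eq:feyn}
\frac{1}{(1-F)(1-H)}=\int_0^1U_\omega^2\,d\omega .
\end{equation}
The coefficients of $U_\omega$ lie in $[0,1]$, and $\sum_k|f_k|\le1$. Hence $|[z^t]fU_\omega^2|\le t+1$. We will also show that
\begin{equation}\label{eq:oneomega}
|[z^t]fU_\omega^2|\le e(2+L)/\omega .
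\end{equation}
The lemma follows from \eqref{eq:feyn}, by using the first bound for $\omega\le1/(t+1)$ and \eqref{eq:oneomega} for larger $\omega$.

Fix $\omega$ and put $\varrho=t/(t+1)$. Define a jump law by $\phi_k=\Phi_k\varrho^k$ for $k<\infty$ and $\phi_\infty=1-\Phi(\varrho)>0$. Let $u_s$, $G$ and $d$ be as in Lemma~\ref{lem:sub}. Since $u_s\le\varrho^s$, we have $G\le t+1$. On $[0,2\pi]$, define the measure
\[
\nu(d\theta)=|U_\omega(\varrho e^{i\theta})|^2\,\frac{d\theta}{2\pi}.
\]
By Parseval's identity, $\nu$ has total mass $G$, and $\int(1-\cos k\theta)\,d\nu=d(k)$. We also have $|U_\omega|^2\operatorname{Re}(1-\Phi)=\operatorname{Re}U_\omega$, and the mean of the right side over the circle $|z|=\varrho$ is $U_\omega(0)=1$. Therefore
\begin{equation}\label{eq:energy}
\phi_\infty G+\sum_{k<\infty}\phi_k\,d(k)=1 .
\end{equation}

The Fourier series of $|\sin(\psi/2)|$ gives, for real $\psi$,
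\[
|1-e^{i\psi}|=\frac8\pi\sum_{j\ge1}\frac{1-\cos j\psi}{4j^2-1}\le\sum_{j\ge1}\frac{1-\cos j\psi}{j^2}.
\]
We integrate this with $\psi=k\theta$ and apply Lemma~\ref{lem:sub}, splitting the sum at $j=t+1$. The result is
\begin{equation}\label{eq:abs}
\int|1-e^{ik\theta}|\,d\nu\le\sum_{j\ge1}\frac{d(jk)}{j^2}\le(1+L)\,d(k)+\frac{G}{t+1}\le(1+L)\,d(k)+1 .
\end{equation}

Because the $f_k$ sum to zero, $f(\varrho)=\sum_{k\le\infty}f_k(\varrho^k-1)$, where $\varrho^\infty=0$. Hence $\omega|f(\varrho)|\le\omega(1-F(\varrho))\le\phi_\infty$. Writing $f(\varrho e^{i\theta})=f(\varrho)+\sum_{k<\infty}f_k\varrho^k(e^{ik\theta}-1)$, we obtain
\[
\omega\,|f(\varrho e^{i\theta})|\le\phi_\infty+\sum_{k<\infty}\phi_k\,|1-e^{ik\theta}| .
\]
By \eqref{eq:energy} and \eqref{eq:abs}, the integral of the right side against $\nu$ is at most $2+L$. Finally, Cauchy's formula gives $|[z^t]fU_\omega^2|\le\varrho^{-t}\int|f(\varrho e^{i\theta})|\,d\nu$, and $\varrho^{-t}\le e$. This proves \eqref{eq:oneomega}.
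\end{proof}

The last lemma collects the properties of splicing. Its part (d) is an application of Theorem~\ref{thm:sens}.

\begin{lemma}[Splicing]\label{lem:splice}
Let $K\in\mathcal C_r$, let $S\subseteq V$, and put $K'=P\star_SK$.
\begin{enumerate}
\item[(a)] $\mathcal C_r\subseteq\mathcal C_{r+1}$ and $K'\in\mathcal C_{r+1}$. For $v\in S$, we have $K'(v,\cdot,\cdot)=K(v,\cdot,\cdot)$.
\item[(b)] If $S\subseteq S'$, then $P\star_{S'}K'=K'$.
\item[(c)] If $\zeta=\min(s,\tau_S)$ and $t\ge s$, then $K'(x,t,y)=\E_x[K'(X_\zeta,t-\zeta,y)]$.
\item[(d)] If $P$ and $P'$ are $\sigma$-close in row $u$, then for all $x,y,t$,
\[
|(P'\star_SK)(x,t,y)-(P\star_SK)(x,t,y)|\le3\sigma(r+1)\big(1+\log(t+1)\big)^2h_S(x,u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Adding unused states shows that $\mathcal C_r\subseteq\mathcal C_{r+1}$. Let $Z$ and $\iota$ represent $K$. Put $\iota'(v)=\iota(v)$ for $v\in S$ and $\iota'(v)=(v,r+1)$ for $v\notin S$. Extend $Z$ to $V\times[r+1]$ as follows. For $v\notin S$, the state $(v,r+1)$ moves to $\iota'(w)$ with probability $P_{vw}$. The remaining new states are absorbing. This chain and $\iota'$ represent $K'$, which proves (a).

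Parts (b) and (c) are the strong Markov property of $X$ at $\tau_{S'}$ and at $\zeta$, both of which are at most $\tau_S$.

For (d), there is no change if $u\in S$. Otherwise, replacing $P$ by $P'$ changes only row $(u,r+1)$ of the extended chain, and the two versions are $\sigma$-close in that row. The chain from $\iota'(x)$ reaches $(u,r+1)$ with probability $h_S(x,u)$. Apply Theorem~\ref{thm:sens} to each of the $r+1$ states in $\{y\}\times[r+1]$.
\end{proof}

\section{Omitted Proofs}\label{ap:proofs}

\subsection{Proof of Theorem~\ref{thm:sens}}

We may assume that $\sigma>0$. Put $\xi_v=(P'_{uv}-P_{uv})/\sigma$, so that $\sum_v\xi_v=0$. Every matrix $Q$ on the segment from $P$ to $P'$ has $|\xi_v|\le Q_{uv}$, and all of these matrices have the same value of $\Prob_x(\tau_u<\infty)$. It is therefore enough to show the following: for any stochastic matrix $P$ with $|\xi_v|\le P_{uv}$, the derivative of $P^t(x,y)$ as row $u$ moves in the direction $\xi$ has absolute value at most $3(1+L)^2\,\Prob_x(\tau_u<\infty)$, where $L=\log(t+1)$.

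Define the generating functions
\[
\Gamma_{vw}=\sum_{s\ge0}P^s(v,w)z^s,\qquad A_{vw}=\sum_{s\ge0}\Prob_v(\tau_w=s)z^s,\qquad \Gamma^\circ_{v}=\sum_{s\ge0}\Prob_v(X_s=y,\ s<\tau_u)z^s .
\]
The derivative in question equals
\[
\sum_{s<t}P^s(x,u)\sum_v\xi_vP^{t-1-s}(v,y)=[z^t]\,\Gamma_{xu}\,z\sum_v\xi_v\Gamma_{vy}.
\]
Let $F$ and $H$ be the laws of the first return times to $u$ and to $y$. Decomposing paths at first visits gives
\[
\Gamma_{xu}=\frac{A_{xu}}{1-F},\qquad \Gamma_{vy}=A_{vu}\Gamma_{uy}+\Gamma^\circ_v,\qquad \Gamma_{uy}=\frac{A_{uy}}{1-H}.
\]
Put $f_k=\sum_v\xi_v\Prob_v(1+\tau_u=k)$ for $1\le k\le\infty$. Then $|f_k|\le F_k$, $\sum_{k\le\infty}f_k=0$, and $f(z)=z\sum_v\xi_vA_{vu}$. The derivative is thus
\begin{equation}\label{eq:deriv}
[z^t]\ A_{xu}\left(A_{uy}\,\frac{f}{(1-F)(1-H)}+\frac{z\sum_v\xi_v\Gamma^\circ_v}{1-F}\right).
\end{equation}

The coefficients of the second term in parentheses are bounded in absolute value by those of $z\sum_vP_{uv}\Gamma^\circ_v/(1-F)$. By decomposition at the last visit to $u$, this series is $\Gamma_{uy}$ if $y\ne u$. It is zero if $y=u$. In both cases its coefficients are at most $1$.

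The series $A_{uy}$ has nonnegative coefficients with sum at most $1$. By Lemma~\ref{lem:renewal}, the coefficients of the first term up to order $t$ are therefore at most $1+eL(2+L)$ in absolute value.

Finally, $A_{xu}$ has nonnegative coefficients with sum $\Prob_x(\tau_u<\infty)$. Since $2+eL(2+L)\le3(1+L)^2$, the required bound follows from \eqref{eq:deriv}. \qed

\subsection{Proof of Theorem~\ref{thm:layers}}

Put $\Lambda=40\ell$ and $p=5\ell$. Since $\ell\ge3$, we have $\Lambda\le e^{2\ell}$ and $R+1\le e^{2\ell}$. Also $n\le e^\ell$. We define $\lambda_{R+1}$ by the formula in Algorithm~\ref{algo:layers} as well.

\medskip\noindent\emph{Step 1: a stopped walk meets little sampling weight.}
Run the chain from $x$, independently of the algorithm. Let $\mathcal R_r$ be the set of states that it visits before time $\tau_{S_{r-1}}$, and put $Y_r=\sum_{v\in\mathcal R_r}\lambda_r(v)$. We claim that $Y_r>\Lambda$ with probability at most $e^{-\Lambda/2}$, taken over both the walk and the algorithm.

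For $r=1$ we have $Y_1\le2$. For $r\ge2$, condition on $S_{r-2}$ and on the whole walk, and list $\mathcal R_{r-1}$ in order of first visit. The set $\mathcal R_r$ is an initial segment of this list and is disjoint from $B_{r-1}$. By monotonicity of $W_S$, we have $\lambda_r\le2\lambda_{r-1}$ on $\mathcal R_r$. So if $Y_r>\Lambda$, then the shortest initial segment with $\lambda_{r-1}$-weight above $\Lambda/2$ exists and is disjoint from $B_{r-1}$. That segment is determined by the conditioning, and it misses $B_{r-1}$ with probability at most $e^{-\Lambda/2}$. This proves the claim.

From now on, $\Prob_x$ and $\E_x$ refer to the walk alone. Let $\mathcal A_r$ be the event, determined by $S_{r-1}$, that $\Prob_x(Y_r>\Lambda)\le e^{-\Lambda/4}$ for all $x$. By Markov's inequality, $\mathcal A_r$ fails with probability at most $ne^{-\Lambda/4}$.

\medskip\noindent\emph{Step 2: expected loads.}
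Fix $r$ and suppose that $\mathcal A_r$ holds and $S=S_{r-1}\ne V$. We drop the subscripts $r$ and $S$, and sums over $v$ are over $V\setminus S$.

The walk from $v$ has $Y\ge\lambda(v)$ with certainty, so $\lambda(v)\le\Lambda$ for all $v\notin S$. Hence $Y\le n\Lambda$ always, and
\begin{equation}\label{eq:tail}
\E_x[Y;\,Y>\Lambda]\le n\Lambda e^{-\Lambda/4}\le1/n .
\end{equation}
Let $W^*=\max_vW(v)\ge1$, and call $v$ \emph{light} if $W(v)<W^*/2$. A light state has $\lambda(v)\le2^{-p}\Lambda\le1/n$, so the light states have total weight at most $1$.

Fix $u\notin S$. By the strong Markov property, $h(x,v)h(v,u)\le\Prob_x(u,v\in\mathcal R)$. With \eqref{eq:tail}, this gives
\[
\sum_v\lambda(v)W(v)h(v,u)\le\sum_x\E_x[Y;\,u\in\mathcal R]\le\Lambda W(u)+1\le(\Lambda+1)W^* .
\]
Treating the light states separately, we conclude that
\begin{equation}\label{eq:inload}
\sum_v\lambda(v)h(v,u)\le1+2(\Lambda+1)\le3\Lambda .
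\end{equation}
Next define $\kappa_u(v)=\min\big(1,\,W(u)h(u,v)/W(v)\big)$. If $v$ is not light, then $\kappa_u(v)\le2h(u,v)$. Moreover, $\sum_v\lambda(v)h(u,v)=\E_uY\le\Lambda+1$. Therefore
\begin{equation}\label{eq:outload}
\sum_v\lambda(v)\kappa_u(v)\le1+2(\Lambda+1)\le3\Lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the good outputs.}
Given $S_{r-1}$, each $v$ joins $B_r$ independently with probability at most $\lambda(v)$. If numbers $z_v\in[0,1]$ satisfy $\sum_v\lambda(v)z_v\le3\Lambda$, then
\[
\E\exp\Big(\sum_{v\in B_r}z_v\Big)\le\exp\big(3(e-1)\Lambda\big)\le e^{6\Lambda}.
\]
By \eqref{eq:inload} and \eqref{eq:outload}, on $\mathcal A_r$ each of the inequalities
\begin{equation}\label{eq:realized}
\sum_{v\in B_r}h(v,u)\le7\Lambda,\qquad \sum_{v\in B_r}\kappa_u(v)\le7\Lambda
\end{equation}
therefore fails with conditional probability at most $e^{-\Lambda}$.

Let $\mathcal G(P)$ consist of the outputs for which $\mathcal A_1,\dots,\mathcal A_{R+1}$ hold and \eqref{eq:realized} holds for all $r\le R$ and $u\notin S_{r-1}$. Its complement has probability at most
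\[
n(R+1)e^{-\Lambda/4}+2nRe^{-\Lambda}\le3e^{-7\ell}\le e^{-\ell}.
\]
Property (ii) is the first inequality in \eqref{eq:realized}, since the sum is zero when $u\in S_{r-1}$. A state $v\notin S_R$ would have $\lambda_{R+1}(v)\ge2^{R+1}n^{-p-1}>\Lambda$, because $\Lambda n^{p+1}\le e^{6\ell^2}<2^{R}$. By Step 2 this is impossible on $\mathcal A_{R+1}$, which proves (i).

\medskip\noindent\emph{Step 4: stability.}
Let $P'$ be $\sigma$-close to $P$ in row $u$, and use primes for its quantities. Fix an output in $\mathcal G(P)$ and a round $r$. If $u\in S$, the round has the same conditional law under both matrices. So let $u\notin S$, and note that $W'(u)=W(u)$. For $v\notin S\cup\{u\}$,
\[
h_S(x,v)=h_{S\cup\{u\}}(x,v)+h_{S\cup\{v\}}(x,u)\,h_S(u,v).
\]
Only the last factor depends on row $u$. A first-step decomposition gives
\[
h_S(u,v)=\frac{\sum_wP_{uw}\,h_{S\cup\{u\}}(w,v)}{\sum_wP_{uw}\,\big(1-h_{S\cup\{v\}}(w,u)\big)},
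\]
unless the denominator vanishes, in which case $h_S(u,v)=0$ for both matrices. Thus $h_S(u,v)$ changes by a factor of at most $(1+\sigma)^2\le1+3\sigma$.

The part of $W(v)$ that depends on row $u$ is $h_S(u,v)\sum_xh_{S\cup\{v\}}(x,u)$. It is at most $W(v)$ and at most $W(u)h(u,v)$. Hence $|W'(v)/W(v)-1|\le3\sigma\kappa_u(v)$. Since $p\sigma\le1/12$, it follows that for all $v\notin S$,
\[
\Big|\log\frac{\lambda'(v)}{\lambda(v)}\Big|\le6p\sigma\kappa_u(v),\qquad |\lambda'(v)-\lambda(v)|\le12p\sigma\kappa_u(v)\lambda(v).
\]

A state that is not selected contributes at most $|\lambda'(v)-\lambda(v)|$ to the log-likelihood ratio of the round. A selected state contributes at most $|\log(\lambda'(v)/\lambda(v))|$, because the derivative of $\log(1-e^{-\lambda})$ with respect to $\log\lambda$ is $\lambda/(e^\lambda-1)\in[0,1]$. By \eqref{eq:outload} and \eqref{eq:realized}, the round contributes at most $12p\sigma(3\Lambda+7\Lambda)$. The sum over all rounds is at most $120p\Lambda R\sigma=O(\ell^4\sigma)$, which proves (iii). \qed

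\subsection{Proof of Theorem~\ref{thm:main}}

From \eqref{eq:params}, we have $\ell\ge3$, $2nT\le e^\ell$, $1/\alpha\le e^\ell$ and $e^{-\ell}\le\min(\beta,\delta)/2$. We also have $J\le2\ell$, $a\ge\alpha/(36\ell^3)$ and $N\le3\ell/a^2$. The tables cover the times $t<2^J$, where $T<2^J\le2T$. All of these times satisfy $1+\log(t+1)\le\ell$.

\medskip\noindent\emph{Step 1: privacy.}
Let $P$ and $P'$ be the models of adjacent databases. They are $\sigma$-close in some row $u$, with $\sigma=3/m$. Write $\Prob$ and $\Prob'$ for the two laws of the algorithm.

Fix a layering $\mathbf B\in\mathcal G(P)$. Given $\mathbf B$ and the earlier draws, the tables, the sets $\mathcal F_{j,r}$, the tests $g_i$ and the current weights $\mu_k$ are all determined. The data enter the next draw only through the values $q^x_i$. By Lemma~\ref{lem:splice}(d), for $x\in B_r$ every term of the supremum in \eqref{eq:query} changes by at most $\Delta\,h_{S_{r-1}}(x,u)$, where
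\[
\Delta=3\sigma(R+1)\ell^2=O(\ell^4/m).
\]
The same bound holds for the supremum, for every history of draws. By Lemma~\ref{lem:tools}(a), the probabilities in a draw made for $x$ change by a factor of at most $\exp(2b\Delta h_{S_{r-1}}(x,u))$.

There are $JN$ draws for each $x$. Using $h^2\le h$ and Theorem~\ref{thm:layers}(ii), the parameter in Lemma~\ref{lem:tools}(c) satisfies
\[
\rho\le2b^2\Delta^2\cdot JN\cdot280\,\ell R=O\Big(\frac{\ell^{15}}{a^4m^2}\Big)=O\Big(\frac{\ell^{27}}{\alpha^4m^2}\Big).
\]
For large $C$ this is at most $\epsilon^2/(64\ell)$, and then $\rho+2\sqrt{\rho\ell}\le\epsilon/2$. The output is a function of $\mathbf B$ and the draws. Taking $\delta'=e^{-\ell}$, we find that for every event $A$,
\[
\Prob(\tilde P\in A\mid\mathbf B)\le e^{\epsilon/2}\,\Prob'(\tilde P\in A\mid\mathbf B)+\delta/2 .
\]
For large $C$, Theorem~\ref{thm:layers}(iii) also gives $\Prob(\mathbf B)\le e^{\epsilon/2}\Prob'(\mathbf B)$. We sum over $\mathbf B\in\mathcal G(P)$ and add the probability of the other layerings, which is at most $\delta/2$. This yields $\Prob(\tilde P\in A)\le e^\epsilon\Prob'(\tilde P\in A)+\delta$.

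\medskip\noindent\emph{Step 2: the success event.}
There are $nJN\le7776\,\ell^8e^{3\ell}\le e^{9\ell}$ draws, each from at most $2nT\le e^\ell$ queries. By Lemma~\ref{lem:tools}(a), the score $q^x_i-\ip{\mu_k}{g_i}$ of a drawn query is more than $a/2$ below the largest score with probability at most $e^{\ell-ba/2}=e^{-10\ell}$. So with probability at least $1-2e^{-\ell}\ge1-\beta$, we have $S_R=V$ and every draw is within $a/2$ of the largest score. We assume this from now on.

\medskip\noindent\emph{Step 3: splices fit the earlier tables.}
Call stage $(j,r)$ \emph{valid} if, for every $K\in\mathcal F_{j,r}$, the array $P\star_{S_{r-1}}K$ fits at all entries filled in by that stage. We claim the following.
\begin{quote}
If all stages $(j',r')$ with $j'<j$ are valid and $K\in\mathcal F_{j,r}$, then $K'=P\star_{S_{r-1}}K$ fits at every entry with time less than $2^j$.
\end{quote}
At time $0$ this holds by Definition~\ref{def:splice}. For the other entries we use induction over the stages $(j',r')$ with $j'<j$, in their order. There are three cases.
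\begin{itemize}
\item If $r'<r$, then $B_{r'}\subseteq S_{r-1}$. There $K'$ agrees with $K$, which fits because $K\in\mathcal F_{j,r}$.
\item If $r'=r$, then $K\in\mathcal F_{j',r}$, and we use the validity of stage $(j',r)$.
\item If $r'>r$, then $K'\in\mathcal C_{r'}$ by Lemma~\ref{lem:splice}(a). By the induction hypothesis, $K'$ fits at all entries filled in before stage $(j',r')$, so $K'\in\mathcal F_{j',r'}$. Validity of that stage shows that $P\star_{S_{r'-1}}K'$ fits at its entries. This array equals $K'$ by Lemma~\ref{lem:splice}(b).
\end{itemize}

\medskip\noindent\emph{Step 4: every stage is valid.}
Suppose that all stages before $(j,r)$ are valid, and fix $x\in B_r$. Let $\mu$ be the law of $(X_\zeta,\zeta)$ under $\Prob_x$, where $\zeta=\min(2^j,\tau_{S_{r-1}})$. Since $x\notin S_{r-1}$, we have $\zeta\ge1$, so $\mu$ is a distribution on $\Omega_{j,r}$.

Let $K\in\mathcal F_{j,r}$ and $K'=P\star_{S_{r-1}}K$. For $2^j\le t<2^{j+1}$ and $(v,s)\in\Omega_{j,r}$, the array $K'$ fits at $(v,t-s,y)$. This follows from Step 3 if $s=2^j$, and from the definition of $\mathcal F_{j,r}$ if $v\in S_{r-1}$. Lemma~\ref{lem:splice}(c) then gives $\pm K'(x,t,y)\le\ip{\mu}{g_{(t,y,\pm)}}$. Taking the supremum over $K$, we obtain
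\begin{equation}\label{eq:dominated}
q^x_i\le\ip{\mu}{g_i}\qquad\text{for every query }i .
\end{equation}
Here $\mathcal F_{j,r}$ is not empty. Indeed, the true array $K_P(v,t,y)=P^t(v,y)$ belongs to $\mathcal C_1$ and satisfies $P\star_SK_P=K_P$ for every $S$. By induction, it fits at the entries of all the earlier valid stages, and so it belongs to $\mathcal F_{j,r}$.

For any query $i$, Step 2, inequality \eqref{eq:dominated} and Lemma~\ref{lem:tools}(b) with $|\Omega_{j,r}|\le e^\ell$ give
\begin{align*}
q^x_i-\ip{\bar\mu}{g_i}&=\frac1N\sum_{k=1}^N\big(q^x_i-\ip{\mu_k}{g_i}\big)
\le\frac a2+\frac1N\sum_{k=1}^N\big(q^x_{i_k}-\ip{\mu_k}{g_{i_k}}\big)\\
&\le\frac a2+\frac1N\sum_{k=1}^N\big(\ip{\mu}{g_{i_k}}-\ip{\mu_k}{g_{i_k}}\big)
\le\frac a2+\sqrt{\frac{\ell}{2N}}\le a .
\end{align*}
All splices take values in $[0,1]$. By \eqref{eq:query} and step 3(c) of the algorithm, the last display therefore says that stage $(j,r)$ is valid. Hence all stages are valid, and $K_P$ fits at every entry.

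\medskip\noindent\emph{Step 5: the tables are narrow.}
The width $\up-\lo$ is zero at time $0$. The width of a new entry is at most $2a$ plus an average of widths of entries filled in before its stage. There are $JR$ stages, so every width is at most $2aJR=\alpha$.

The matrix $P$ is a candidate in step 4 of the algorithm, so the powers of the output $\tilde P$ fit at every entry. Thus $\tilde P^t(x,y)$ and $P^t(x,y)$ lie in a common interval of length at most $\alpha$, for all $x,y$ and $t\le T$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}

Every entry in column $y$ of $\tilde P^T$ is within $2\alpha$ of $\pi(y)$. For $t\ge T$, the number $\tilde P^t(x,y)$ is an average of these entries, and so is $\tilde\pi(y)$. In the same way, $P^t(x,y)$ is within $\alpha$ of $\pi(y)$ for $t\ge T$. The times $t\le T$ are covered by \eqref{eq:acc}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

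The output laws of an $(\epsilon,\delta)$-differentially private mechanism on adjacent inputs are within $1-e^{-\epsilon}+\delta\le2\epsilon$ in total variation. Put $s=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. Inputs that differ by $s$ replacements then have output laws within total variation distance $1/2$. All asymptotic statements below are as $n\to\infty$, uniformly in $\epsilon$, $\delta$ and $m$.

\medskip\noindent\emph{Part (a).}
Label the path $0,\dots,k+1$, where $k=n-2$. Put $M=s\lceil\sqrt k\rceil$ and $A=\lceil n^{5/4}\rceil$. Choose independent uniform signs $b_1,\dots,b_k$, and form the following database.
\begin{itemize}
\item State $i\in[k]$ has $M+s$ transitions to $i+b_i$, $M$ transitions to $i-b_i$, and $2M+s$ loops.
\item Each end has $M$ transitions to its neighbor and $AM$ loops.
\end{itemize}
If $c$ is small, then $M\ge m$, so Assumption~\ref{ass:m} holds.

Let $\theta=\log(1+s/M)$. Then $\theta^2k\le1$ and $\theta^2k\to1$. The model is a lazy reversible chain in which edge $\{i,i+1\}$ has conductance $w_i=\exp(\theta(b_1+\dots+b_i))$, with $w_0=1$. Its unnormalized stationary weights are $2(w_{i-1}+w_i)$ at $i\in[k]$, and $(A+1)w_0$ and $(A+1)w_k$ at the ends.

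By Kolmogorov's maximal inequality, with probability $1-o(1)$ all $w_i$ lie in $[n^{-1/8},n^{1/8}]$. On this event the interior has total weight $O(n^{9/8})=o(A)$. Hence $\pi(k+1)=\Psi(Z)+o(1)$, where
\[
\Psi(z)=\frac{e^z}{1+e^z},\qquad Z=\theta\sum_{i=1}^kb_i .
\]
On the same event, the total weight is $O(n^{11/8})$ and every effective resistance is at most $n^{9/8}$. We use two facts from \citet[Chapter 10]{levin2017}. A commute time equals the total weight times the effective resistance. The mixing time of a lazy reversible chain is at most a constant times its largest expected hitting time. The mixing time is therefore $O(n^{5/2})$, and
\begin{equation}\label{eq:logistic}
\E\,\big|P^{n^3}(0,k+1)-\Psi(Z)\big|=o(1).
\end{equation}

The two versions of $D_i$ differ by $s$ replacements. The two laws of $\mathcal M_i(D_i)$ can thus be written as $\frac12\nu_i+\frac12\nu_i^{+}$ and $\frac12\nu_i+\frac12\nu_i^{-}$, with a common probability measure $\nu_i$. So the estimate $\hat Y$ of a row-by-row mechanism can be generated by revealing each $b_i$ independently with probability $1/2$, and then using only the revealed signs and independent randomness.

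Let $Z'$ be obtained from $Z$ by resampling the unrevealed signs. Then $(\hat Y,Z)$ and $(\hat Y,Z')$ have the same law, and so
\[
2\,\E|\hat Y-\Psi(Z)|\ge\E|\Psi(Z)-\Psi(Z')| .
\]
By the central limit theorem, $(Z,Z')$ converges in law to a pair of standard Gaussians with correlation $1/2$. The right side therefore tends to a positive absolute constant. By \eqref{eq:logistic}, the expected error averaged over the signs is at least a positive constant for large $n$. Some choice of signs attains this average.

\medskip\noindent\emph{Part (b).}
Label the cycle $0\to1\to\dots\to n-1\to0$, with the loop at $x=0$. Put $k=\lfloor n^2/10^6\rfloor$ and $M=\lceil4ks/n\rceil$. Each state other than $0$ has $M$ records. State $0$ has $M+s$ loops and $M+s$ advances in $\D$. It has $M+2s$ loops and $M$ advances in $\D'$. The two databases differ by $s$ replacements, and both satisfy Assumption~\ref{ass:m} if $c$ is small.

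Let $\Theta$ be the time at which the walk from $0$ completes its $k$-th lap. Each lap takes $n$ steps plus an independent geometric number of loops. That number has mean $1$ under $\D$ and mean $1+2s/M$ under $\D'$. Its variance is at most $6$ in both cases when $n$ is large. Hence
\[
\E\,\Theta=k(n+1)\ \text{ under }\D,\qquad \E\,\Theta=k(n+1)+\big(\tfrac12-o(1)\big)n\ \text{ under }\D'.
\]
By Chebyshev's inequality, $|\Theta-\E\,\Theta|\le n/20$ with probability at least $0.99$ in both cases.

Take $t=k(n+1)-\lceil n/10\rceil\le n^3$ and $A=\{v:v>3n/4\}$. Whenever $1\le\Theta-t\le n-1$, we have $X_t=n-(\Theta-t)$, because the last $n-1$ steps of a lap are deterministic. With probability at least $0.99$, the difference $\Theta-t$ lies in $[1,n/5]$ under $\D$ and in $[n/2,7n/10]$ under $\D'$. The two values of $\Prob_0(X_t\in A)$ therefore differ by at least $0.98$.

The two output laws have a common part of mass at least $1/2$. So the two expected errors sum to at least $0.49$, and one of them exceeds $1/5$. \qed

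\end{document}
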